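# Implicit Curriculum Sets the Scaling Law for a Shared Attention Query with Gaussian Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on shuffled data tend to acquire easy skills before hard ones. Anonymous (2027) proves such an ordering for two tasks that share an attention layer. We ask how many examples a general mixture needs, and whether a designed curriculum could do better. Our model has one shared attention query in dimension $d$, Gaussian keys, and arbitrary binary task-specific heads. Suppose the heads are given and the mixture has a linear component. Then constant-step stochastic mirror ascent on a noise-smoothed network reaches each accuracy in a time bounded by an explicit integral involving the mixture's noise stability. With label noise and large $d$, a statistical query (SQ) lower bound matches this time up to logarithmic factors and an additive start-up term. Heads from finite classes can be learned simultaneously when the linear component is bounded below and nearly known.

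For XORs of selected tokens, a fixed mixture of $J$ lengths reaches token-selection error $\varepsilon$ from about $d\varepsilon^{-1/J}$ labeled sequences. With label noise, no SQ curriculum on $J$ lengths improves this by more than logarithmic factors. Dyadic lengths need only $O(d\log^2(1/\varepsilon))$ sequences, although each length alone needs nearly $d/\varepsilon$. The savings are in labels and updates, not in tokens read.

## 1 Introduction

Language models acquire skills in a reproducible order even when their training data are shuffled (Liu et al., 2026). Anonymous (2027) gives a mechanism for this implicit curriculum. A token-selection task improves a shared attention layer, and the improved attention makes a two-token XOR task learnable. Parity cancellation keeps the unlearned XOR task from disturbing this process.

That analysis treats one pair of tasks, and its lower bound concerns one SGD run over the budget of the mixed run. It does not tell us which mixtures produce a useful curriculum, or how much is lost by not ordering the data. It also leaves open whether hard tasks give anything back to easy ones.

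We study these questions for arbitrary tasks that share one attention query over Gaussian keys. The answer comes from a feedback loop. A hard task is sensitive to small errors in attention. It therefore supplies almost no gradient while attention is coarse, and becomes very informative once attention is nearly right. Each task sharpens attention enough to activate a harder one, which sharpens it further.

One function measures this effect. Let $S$ be the Gaussian noise stability of the mixture and put $m(\rho)=(1-\rho)S'(\rho)$. When the query has overlap $\rho$ with the target, the next constant-factor gain in precision costs about $d/m(\rho)$ examples.

- **A rate for arbitrary mixtures.** With given heads and $S'(0)>0$, constant-step mirror ascent attains this cost at every scale. It uses no schedule and no knowledge of the mixture weights (Theorem 4.1).
- **Joint training.** Heads from finite classes can be learned together with the query under a condition on their linear parts. This adds the log-size of the classes to $d$ and costs a polylogarithmic factor (Theorem 4.2).
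- **Near-optimality.** With label noise and large $d$, every SQ learner must pay for the worst scale, up to a logarithmic factor. The bound extends to adaptive curricula (Theorem 4.3).
- **The number of difficulty levels sets the scaling exponent.** In the same regime, the best SQ error rate from $n$ examples of $J$ XOR lengths is $(d/n)^J$, up to logarithmic factors in $n$. A fixed mixture attains it (Theorem 4.5).

In this model, a mixture can therefore be exponentially more label-efficient than each of its components, even when performance is measured on the easiest task.

## 2 Related Work

**Training dynamics of neural networks.** Our tasks are sequence single-index models (Arnaboldi et al., 2025). Information and generative exponents describe how the cost of finding a hidden direction grows with $d$ for a fixed link function (Ben Arous et al., 2021; Damian et al., 2024). Damian et al. (2023) use smoothing to shorten this search. We allow links that vary with the target accuracy, and we locate computational barriers at every later scale. Our update is dual averaging (Nesterov, 2009). Shrinking exploration noise as precision accumulates is familiar from Bayesian online learning (Opper, 1998) and barrier methods for bandits (Abernethy et al., 2008).

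**Compositional tasks.** Abbe et al. (2023) separate curriculum from mixed training for parities. Wang et al. (2025) show that easy-to-hard data, ordered or mixed, overcome an SQ barrier for $k$-fold composition. The closest qualitative picture is that of Huang et al. (2026). For policy gradient on group composition with a frozen head, they show that nearby difficulty levels relay the learning signal and that gaps cause plateaus. Our results cover arbitrary heads, quantify the sample cost of a gap, and show that all SQ learners pay it.

**Fast rates.** Exponential savings in labels are known when the learner selects examples (Dasgupta et al., 2009; Sorscher et al., 2022). Rajaraman et al. (2026) save demonstrations by using a verifier to select prompts. Our learner takes every example from a fixed i.i.d. stream. Measuring one parameter at geometrically increasing sensitivities is an old idea in phase estimation and quantization (Kitaev, 1995; Boufounos, 2012). Here the coarse-to-fine decoding emerges from gradient training.

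## 3 Preliminary

**Notations.** Positive constants $c,C$ are universal unless a dependence is shown, and $d\ge C$ throughout. We write $\|\cdot\|$ for Euclidean and $L^2$ norms. The symbol $\mathbb E_t$ denotes expectation given the first $t$ examples.

**Data model.** Fix an unknown unit vector $\mathbf q_*\in\mathbb R^d$. An example has a task $j$, drawn with probability $\lambda_j$, and a context $\omega$ drawn from a task-specific law. The context records $j$, a length $T$, and any token values. Given $\omega$, the key matrix $\mathbf X\in\mathbb R^{T\times d}$ has independent $\mathcal N(0,1)$ entries.

The clean label is $f(\omega,\mathbf X\mathbf q_*)\in\{\pm1\}$, for an arbitrary measurable $f$. Its restriction $f_j$ to task $j$ is that task's *head*. For example, $f_j$ may be softmax pooling of the values followed by any classifier. The label is flipped independently with probability $\nu\in[0,1/4]$, giving $y$. The learner sees $(\omega,\mathbf X,y)$. Put $\alpha=1-2\nu$.

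Our running example is $\mathrm{XOR}_k$. It has $k$ pairs of tokens, and pair $i$ carries the values $(\varsigma_i,-\varsigma_i)$ for a uniform sign $\varsigma_i$. Attention selects the higher-scoring token of each pair, and the head multiplies the selected values:
$$f(\omega,\mathbf u)=\prod_{i=1}^k\varsigma_i\,\mathrm{sign}(u_{2i-1}-u_{2i}).$$
The case $k=1$ is token selection.

**Noise stability.** Let $g_l$ be the degree-$l$ Hermite component of $g(\omega,\cdot)$. For $\rho$-correlated standard Gaussian vectors $\mathbf u,\mathbf u'$, Mehler's formula (O'Donnell, 2014, Chapter 11) gives
$$S_{g,h}(\rho):=\mathbb E[g(\omega,\mathbf u)h(\omega,\mathbf u')]=\sum_{l\ge0}\langle g_l,h_l\rangle\rho^l .$$
Write $S_g=S_{g,g}$ and $S=S_f=\sum_lW_l\rho^l$. Then $W_l\ge0$ and $\sum_lW_l=1$. A superscript $(j)$ means conditioning on task $j$.

With the true heads, a unit query at angle $\theta$ from $\mathbf q_*$ has clean-label error $\mathrm{err}(\theta)=(1-S(\cos\theta))/2$. For $\mathrm{XOR}_k$, Sheppard's formula gives $S(\cos\theta)=(1-2\theta/\pi)^k$. Its error is thus at most $k\theta/\pi$, with equality for token selection.

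For $\varepsilon\in(0,1/2]$, define
$$m(\rho)=(1-\rho)S'(\rho),\qquad m_\varepsilon=\min_{1/2\le\rho\le1-\varepsilon^2}m(\rho),\qquad N(\varepsilon)=\int_0^{1-\varepsilon^2}\frac{d\rho}{(1-\rho)m(\rho)}.$$
Splitting the integral at $1/2$ gives
$$N(\varepsilon)\le \frac1{W_1}+\frac{2\log(1/\varepsilon)}{m_\varepsilon}.\tag{1}$$
For $\rho,\rho'\in[0,1)$, convexity of $S$ gives
$$m(\rho)\le1-S(\rho)\le\max\Big\{1,\frac{1-\rho}{1-\rho'}\Big\}\,(1-S(\rho')).\tag{2}$$

**Network model.** The network adds Gaussian noise to its attention scores and averages the output. For a head $g$ and $\|\mathbf q\|\le1$, set
$$P^g_{\mathbf q}(\omega,\mathbf X)=\mathbb E_{\boldsymbol\xi}\,g\big(\omega,\mathbf X\mathbf q+\sigma\boldsymbol\xi\big),\qquad \sigma=\sqrt{1-\|\mathbf q\|^2},\quad\boldsymbol\xi\sim\mathcal N(0,\mathbf I_T).$$
We assume this expectation and its gradient can be evaluated. For $\mathrm{XOR}_k$ it is a product of $k$ error functions, so a step costs $O(kd)$ operations.

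**Loss and training.** Each step uses one fresh example and ascends the correlation between label and output:
$$\mathbf z_0=\mathbf 0,\qquad \mathbf q_t=\frac{\mathbf z_t}{1+\|\mathbf z_t\|},\qquad \mathbf z_{t+1}=\mathbf z_t+\eta\,\mathbf G_t,\qquad \mathbf G_t=y\,\nabla_{\mathbf q}P^{g_t}_{\mathbf q}\big|_{\mathbf q=\mathbf q_t}.\tag{3}$$

Task $j$ has a finite class $\mathcal H_j$ of $\pm1$-valued heads that contains $f_j$. Put $H=\sum_j\log|\mathcal H_j|$, assumed finite. On task $j$ the network uses $g_t=\sum_h\pi_{j,t}(h)h$, with $\pi_{j,0}$ uniform. The same example updates the head of its own task:
$$\pi_{j,t+1}(h)\propto\pi_{j,t}(h)\exp\Big\{\tfrac1{16}\Big[yP^h_{\mathbf q_t}-\tfrac\alpha2S_h^{(j)}(\|\mathbf q_t\|)\Big]\Big\}.\tag{4}$$
This is exponential weights (Cesa-Bianchi & Lugosi, 2006) with a kernel-type score (Gneiting & Raftery, 2007). It uses $\nu$ and the context law, but not $\mathbf q_*$. We say the heads are *given* if every class is a singleton, in which case (4) does nothing.

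**Assumptions.** The following is needed only when heads are learned. Set $c_1=2^{-17}$.

**Assumption 3.1.** (i) $W_1\ge1/4$. (ii) $\sum_j\lambda_j\max_{h\in\mathcal H_j}\|(h-f_j)_1\|^2\le c_1$, where each norm is taken within its task.

Both conditions hold if half the data is token selection with a given head and the other candidates have no linear part, as for XORs of length at least two. For arbitrary classes, both hold once token selection with a given head has weight at least $1-c_1/4$. Diluting a mixture in this way increases $N(\varepsilon)$ by at most a constant factor.

## 4 Main Results

Let $\theta_t$ be the angle between $\mathbf z_t$ and $\mathbf q_*$. Let $t(\varepsilon)$ be the first step with $\|\mathbf z_t\|\ge\varepsilon^{-2}$. The learner can observe this time.

**Theorem 4.1 (Training on an arbitrary mixture).** *Suppose the heads are given, $W_1>0$, and $\eta\le c_0/d$ for a small universal $c_0$. Let $\varepsilon\in(0,1/2]$. With probability at least $1-C\eta\,(1/W_1+\log(1/\varepsilon))$, every $\varepsilon'\in[\varepsilon,1/2]$ satisfies*
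$$t(\varepsilon')\le\frac{32\,N(\varepsilon')}{\eta}\qquad\text{and}\qquad\theta_{t(\varepsilon')}\le\varepsilon'.$$

The constants do not depend on the number of tasks, their lengths, or the regularity of their heads.

**Theorem 4.2 (Joint training of query and heads).** *Under Assumption 3.1, let $\varepsilon,\delta\in(0,1/2]$ and $L=\log(1/(\varepsilon\delta))$. Run (3)–(4) with $\eta\le c\,\delta^2/(L^3(d+H))$. With probability at least $1-\delta$, there is a step $t\le32N(\varepsilon)/\eta$ at which $\theta_t\le\varepsilon$ and the classifier $\mathrm{sign}\,P^{g_t}_{\mathbf q_t}$ has clean-label error at most $C\,\mathrm{err}(\varepsilon)$ on the mixture.*

For the converse we use the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017), the standard SQ model of $n$ samples. Given a $[0,1]$-valued function of an example with mean $p$, it returns any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. A learner *reaches angle $\varepsilon$* if, for every $\mathbf q_*$ and every valid oracle, its output is within angle $\varepsilon$ of $\mathbf q_*$ with probability at least $2/3$. In all lower bounds the learner may know the heads.

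**Theorem 4.3 (Every scale must be paid for).** *Let $\nu>0$, $\varepsilon\in(0,1/2]$, $\rho\in[1/2,1-\varepsilon^2]$ and $\mu>0$. Suppose a learner reaches angle $\varepsilon$ with $Q$ queries to $\mathrm{VSTAT}(n)$, where $2\le Q\le e^{cd}$. Each query may use its own adaptively chosen mixture, provided that mixture has $m(\rho)\le\mu$. Then*
$$n\ge c\nu\min\Big\{\frac{d}{\mu\log Q},\ e^{cd}\Big\}.$$
*For a single fixed mixture one may take $\mu=m_\varepsilon$.*

To compare the bounds, take given heads, constant $\nu>0$, $\eta=c_0/d$, and $d\ge C(1/W_1+\log(1/\varepsilon))$. The term $e^{cd}$ is then inactive, because $m_\varepsilon\ge W_1\varepsilon^2$. By (1),
$$\text{training uses at most }\ Cd\Big(\frac1{W_1}+\frac{\log(1/\varepsilon)}{m_\varepsilon}\Big)\text{ examples, and SQ learners need }\ n\ge\frac{c\nu\, d}{m_\varepsilon\log Q}.$$
For $J$ tasks, the function $m$ of any mixture is at most $J$ times that of the uniform mixture. Apart from start-up and logarithmic factors, adaptive reweighting therefore gains at most a factor $J$ over uniform shuffling.

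The next bounds hold without any computational restriction.

**Proposition 4.4.** *Let $\varepsilon\le1/8$. If $\nu>0$, reaching angle $\varepsilon$ from $n$ i.i.d. examples requires $n\ge cd/(\mathrm{err}(\varepsilon)\log(1/\nu))$. Any learner, even one that chooses its inputs, needs at least $cd\log(1/\varepsilon)$ labels.*

**Theorem 4.5 (Scaling laws for XOR mixtures).** *Let $\varepsilon\le1/8$, $d\ge C\log(1/\varepsilon)$ and $1\le J\le\lceil\log_2(1/\varepsilon)\rceil$. Training below uses given heads and $\eta=c_0/d$.*

*(a) Put $b=\lceil\varepsilon^{-1/J}\rceil$. On the uniform mixture of XOR lengths $1,b,\dots,b^{J-1}$, training reaches angle $\varepsilon$ within $CdJ^2\varepsilon^{-1/J}$ steps with probability at least $0.9$. For the largest $J$, the lengths are dyadic and the bound is $Cd\log^2(1/\varepsilon)$.*

*(b) Let $\nu>0$ and $2\le Q\le e^{cd}$, and fix any $J$ lengths. A learner that reaches angle $\varepsilon$ with $Q$ queries to $\mathrm{VSTAT}(n)$, on adaptively chosen mixtures of these lengths, needs*
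$$n\ge\frac{c\nu\,d\,\varepsilon^{-1/J}}{\log(1/\varepsilon)\log Q}.$$
*With $\mathrm{XOR}_k$ alone it also needs $n\ge c\nu e^{c\min\{k,d\}}$.*

*(c) Let length $k\ge1$ have weight proportional to $k^{-1-\beta}$, where $0<\beta<1$, and let $d\ge C_\beta\log(1/\varepsilon)$. Training reaches angle $\varepsilon$ within $C_\beta d\varepsilon^{-\beta}$ steps with probability at least $0.9$. If $\nu>0$, every estimator needs at least $c_{\beta,\nu}d\varepsilon^{-\beta}$ i.i.d. examples from this mixture.*

For example, $O(d\log^2d)$ examples from a dyadic mixture give a query with error $0.01$ on $\mathrm{XOR}_d$. Finding such an accurate estimate of $\mathbf q_*$ from noisy $\mathrm{XOR}_d$ data alone has SQ cost $e^{\Omega(d)}$. By Proposition 4.4, the dyadic mixture is within one logarithm of the best possible use of binary labels.

The speed-up survives when heads are learned. Give half the weight to token selection. Let each longer dyadic task be, up to an unknown sign, the XOR of an unknown window of $k$ consecutive pairs among $2k$. Then Assumption 3.1 holds and $H=O(\log^2(1/\varepsilon))$. For constant $\delta$, Theorem 4.2 gives angle $\varepsilon$ within $d\,\mathrm{polylog}(1/\varepsilon)$ examples.

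## 5 Theoretical Analysis

This section states the main steps. The appendices contain the proofs.

### 5.1 A task without signal adds no noise

One might expect tasks that are still too hard to flood the shared query with gradient noise. The following identities explain why they do not.

**Lemma 5.1 (Moments).** *For bounded $g,h$ and $\|\mathbf q\|,\|\mathbf q'\|\le1$,*
$$\mathbb E\big[P^g_{\mathbf q}P^h_{\mathbf q'}\big]=S_{g,h}(\langle\mathbf q,\mathbf q'\rangle).\tag{5}$$
*Let $|g|\le1$, $r=\|\mathbf q\|<1$, $\rho=\langle\mathbf q,\mathbf q_*\rangle$ and $\mathbf G=y\nabla_{\mathbf q}P^g_{\mathbf q}$. Let $\Pi$ project onto $\mathrm{span}(\mathbf q,\mathbf q_*)^\perp$. Then*
$$\mathbb E\mathbf G=\alpha S'_{f,g}(\rho)\,\mathbf q_*,\qquad \mathbb E\,\mathbf G\mathbf G^\top=S_g'(r^2)\mathbf I+S_g''(r^2)\mathbf q\mathbf q^\top,\qquad \mathbb E\|\Pi\mathbf G\|^4\le\frac{d^2S_g'(r^2)}{1-r}.$$

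Take $g=f$. The signal is proportional to $S'(\rho)$, and the variance in each direction orthogonal to $\mathbf q$ is $S'(r^2)$. As long as $r^2\le\rho$, monotonicity bounds the variance by $S'(\rho)$, task by task. For arbitrary heads, this plays the role that parity cancellation plays in Anonymous (2027).

### 5.2 Tracking the iterates across scales

We show that training maintains this inequality after a short initial phase. Write
$$a_t=\langle\mathbf z_t,\mathbf q_*\rangle,\quad\mathbf b_t=\mathbf z_t-a_t\mathbf q_*,\quad R_t=\|\mathbf z_t\|,\quad r_t=\frac{R_t}{1+R_t},\quad\rho_t=\frac{a_t}{1+R_t}.$$
Fix $0<\gamma\le1/100$ and put $w=\gamma W_1$. Define the signal and its running total by
$$v_t=S'(\rho_t),\qquad A_t=w+\alpha\eta\sum_{s<t}v_s .$$
Step $t$ is *regular* if
$$A_t\ge w,\qquad |a_t+w-A_t|\le A_t/4,\qquad\|\mathbf b_t\|^2\le\gamma A_t.$$
Step $0$ is regular. Put $\psi(a)=S'(a/(1+a))$ and $\Theta(x)=\int_0^xda/\psi(a)$, so that $N(\varepsilon)=\Theta(\varepsilon^{-2}-1)$.

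**Lemma 5.2 (Regular steps).** *At a regular step, omitting the index $t$:*

*(a) $(1+A)/2\le1+R\le2(1+A)$ and $R-a\le12\gamma$. If $A\ge4w$, then $R\ge A/2$.*

*(b) $W_1/2\le\psi(A/4)/2\le v\le1+R$.*

*(c) $S'(|\rho|)\le2v$, $S'(r^2)\le2v$ and $r^2S''(r^2)\le2(1+R)v$.*

*(d) $(1+R)\|\mathbf b\|^2\le2R^2$.*

Errors in the heads enter through
$$D_t(x)=\sum_j\lambda_j\sum_{h}\pi_{j,t}(h)\,S^{(j)}_{h-f_j}(x),\qquad p_t=D_t'(r_t).$$
This power series has nonnegative coefficients with sum at most $4$. It vanishes when the heads are given.

For $B\ge2$, let $\tau$ be the first step $t$ at which one of the following holds:

- (E1) step $t$ is not regular;
- (E2) $\eta\sum_{s\le t}p_s>A_t/128$;
- (E3) $A_t\ge B$.

**Proposition 5.3 (Tracking).** *Let $\eta\le\min\{\gamma/(160d),w/4\}$. Then $A_t<A_{t+1}\le2A_t$ at every regular step, and $t\le32\,\Theta(A_t/8)/\eta$ for every $t\le\tau$. Moreover,*
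$$\Pr(\text{step }\tau\text{ is not regular})\le C\eta\Big(\frac1w+\frac{\log(B/w)}\gamma\Big).$$

Theorem 4.1 follows directly. For Theorem 4.2, a regret bound for (4) excludes (E2).

### 5.3 The obstruction at a weak scale

For the lower bound, we reveal $\mathbf q_*$ up to an error of order $\sqrt{1-\rho}$ and hide the remaining direction. Identity (5) gives the exact correlation between the labels produced by two hidden directions. If their overlap $x$ is at most $1/2$ in absolute value, this correlation is $O(m(\rho)|x|)$. A statistical query must therefore resolve a signal of squared size about $m(\rho)/d$.

## 6 Conclusion and Limitations

For one shared query with Gaussian keys, the noise stability of a mixture determines its SQ sample cost, up to logarithmic factors and a start-up term, in the regime of Section 4. Training on shuffled data nearly attains this cost. Adding suitably spaced harder tasks improves the scaling exponent of the easiest one.

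Our model does not contain that of Anonymous (2027) as a special case. That work uses a planted position signal, ReLU heads and Euclidean SGD. We use a teacher query, keys independent of values, a smoothed network and mirror ascent. Learned heads need Assumption 3.1, and update (4) takes time proportional to the class size. Theorem 4.3 applies only to SQ learners and requires label noise.

The savings do not extend to tokens. For XOR mixtures, $\mathrm{err}(\varepsilon)\le\varepsilon\,\mathbb E[k]/\pi$. At constant noise, Proposition 4.4 therefore forces $\Omega(d/\varepsilon)$ tokens in expectation. Extending the analysis to several interacting queries remains open.

## References

E. Abbe, E. Cornacchia, and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.

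Anonymous. A theoretical analysis on the emergence of implicit curriculum in Transformers. Submitted to *ICLR*, 2027.

L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, and L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651, 2025.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory*, 2012.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Damian, E. Nichani, R. Ge, and J. D. Lee. Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633, 2023.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

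S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. *JMLR*, 2009.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

Y. Huang, Z. Wen, Y. Chi, Y. Wei, A. Singh, Y. Liang, and Y. Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.

A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

E. Liu, K. Sun, M. Li, I. Lee, L. Tjuatja, J. Huang, and G. Neubig. What do language models learn and when? The implicit curriculum hypothesis. arXiv:2604.08510, 2026.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

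R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

M. Opper. A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*, 1998.

N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, and A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.

B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. Morcos. Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*, 2022.

Z. Wang, E. Nichani, A. Bietti, A. Damian, D. Hsu, J. D. Lee, and D. Wu. Learning compositional functions with transformers from easy-to-hard data. *COLT*, 2025.

## A Moments and regular steps

**Proof of Lemma 5.1.** Given $\omega$, the vectors $\mathbf X\mathbf q+\sigma\boldsymbol\xi$ and $\mathbf X\mathbf q'+\sigma'\boldsymbol\xi'$, with independent noises, are standard Gaussian with correlation $\langle\mathbf q,\mathbf q'\rangle$. This proves (5), both conditionally on $\omega$ and on average.

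For fixed $\omega$, $P^g_{\mathbf q}$ is a Gaussian convolution of a bounded function. Locally in the open ball, its $\mathbf q$-gradient is bounded by a multiple of $1+\|\mathbf X\|$. We may therefore differentiate the conditional form of (5). Since $\mathbb E[y\mid\omega,\mathbf X]=\alpha P^f_{\mathbf q_*}$, one derivative gives the mean. Since $y^2=1$, one derivative in each of $\mathbf q$ and $\mathbf q'$ gives the second moment. The coefficients of the conditional series have absolute sum at most one, so both identities can be averaged over $\omega$.

For the last bound, put $\boldsymbol\kappa=\sigma^{-1}\mathbb E_{\boldsymbol\xi}[\boldsymbol\xi\, g(\omega,\mathbf X\mathbf q+\sigma\boldsymbol\xi)]$. Testing against unit vectors gives $\|\boldsymbol\kappa\|^2\le\sigma^{-2}\le1/(1-r)$. The gradient of $P^g_{\mathbf q}$ is $\mathbf X^\top\boldsymbol\kappa$ plus a multiple of $\mathbf q$, so $\Pi\mathbf G=y\,\Pi\mathbf X^\top\boldsymbol\kappa$.

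Given $\omega$, the matrix $\mathbf X\Pi$ is independent of $\boldsymbol\kappa$. Hence $\|\Pi\mathbf G\|^2$ is distributed as $\|\boldsymbol\kappa\|^2$ times an independent $\chi^2_{d'}$ variable, where $d'=\operatorname{rank}\Pi\in\{d-2,d-1\}$. The second-moment identity now gives $\mathbb E\|\boldsymbol\kappa\|^2=S_g'(r^2)$. Thus
$$\mathbb E\|\Pi\mathbf G\|^4=d'(d'+2)\,\mathbb E\|\boldsymbol\kappa\|^4\le d^2S_g'(r^2)/(1-r).\qquad\square$$

**Proof of Lemma 5.2.** Regularity gives $|a|\le5A/4$, so
$$R\le5A/4+\sqrt{\gamma A}\le1+2A.\tag{6}$$
Also $v\le S'(|\rho|)\le1/(1-|\rho|)\le1+R$ by (2), and $\psi\ge W_1$. The remaining claims split into two cases.

*Case $A<4w$.* Here $|\rho|\le5w$ and $R^2\le25w^2+4\gamma w\le29\gamma w$. Hence $r^2\le w$ and $R\le6\gamma$, which gives (a) and (d). On $[-1/2,1/2]$ we have $|S''|\le\max_l l(l-1)2^{2-l}=3$. So $S'(x)\in[\frac34W_1,\frac54W_1]$ for $|x|\le5w$, and $r^2S''(r^2)\le3\gamma W_1$. These bounds give (b) and (c).

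*Case $A\ge4w$.* Here $a\ge A/2$ and $\|\mathbf b\|^2\le2\gamma a$. Hence $R^2\le a^2+2\gamma a$ and $R\le a+\gamma$, which gives (a). Part (d) follows from $(1+R)\|\mathbf b\|^2\le R^2+2\gamma aR$. Next, $\rho\ge a/(2+a)$, so $v\ge\psi(a/2)\ge\psi(A/4)$. This gives (b). Finally,
$$\frac{r^2}\rho=\frac{R^2}{a(1+R)}\le\frac{R+2\gamma}{1+R}\le1-\frac1{2(1+R)}.\tag{7}$$
Thus $\rho-r^2\ge r^2/(2(1+R))$. The function $S'$ is nonnegative, nondecreasing and convex on $[0,1)$. Therefore $S'(r^2)\le v$ and $(\rho-r^2)S''(r^2)\le v$, which gives (c). $\square$

## B Tracking and the upper bound with given heads

**Proof of Proposition 5.3.**

*Elapsed time.* At a regular step, Lemma 5.2 gives $0<\alpha\eta v_t\le2\eta(1+A_t)\le A_t$. Since $\psi$ is nondecreasing,
$$\Theta(A_{t+1}/8)-\Theta(A_t/8)\ge\frac{\alpha\eta v_t}{8\psi(A_t/4)}\ge\frac\eta{32}.$$
Summing proves the time bound. The stopping time $\tau$ is bounded, because $v_t\ge W_1/2$ for $t<\tau$.

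*One step.* Fix $t<\tau$, omit the index, and put $V=v+p$. Jensen's inequality gives $S_{f-g}\le D$ coefficientwise. Hence $S_g\le2S+2D$ coefficientwise.

By Lemma 5.1, $\mathbb E_t\mathbf G=\alpha(v-e)\mathbf q_*$ with $e=S'_{f,f-g}(\rho)$. Cauchy–Schwarz and $|\rho|\le r$ give
$$|e|\le\sqrt{S'(|\rho|)D'(r)}\le\sqrt{2vp}\le v/16+8p.\tag{8}$$
Convexity of $D'$ gives $(r-r^2)D''(r^2)\le p$, so $r^2D''(r^2)\le(1+R)p$. With Lemma 5.2(c), we obtain
$$S_g'(r^2)\le4V,\qquad r^2S_g''(r^2)\le4(1+R)V.$$
For a unit vector $\mathbf n\perp\mathbf q_*$, we have $\langle\mathbf q,\mathbf n\rangle^2\le r^2\|\mathbf b\|^2/R^2$, read as zero if $R=0$. Lemma 5.1 and Lemma 5.2(a),(d) now yield
$$\begin{aligned}\mathbb E_t\langle\mathbf G,\mathbf q_*\rangle^2&\le16(1+A)V,&\mathbb E_t\langle\mathbf G,\mathbf n\rangle^2&\le12V,\\ \mathbb E_t\|\Pi\mathbf G\|^2&\le4dV,&\mathbb E_t\|\Pi\mathbf G\|^4&\le8d^2(1+A)V.\end{aligned}\tag{9}$$

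*One scale.* Fix $\Lambda=2^iw\le4B$ with $i\ge0$, and let $I_\Lambda=\{s<\tau:A_s\le\Lambda\}$. This is an initial segment, and membership of $s$ is known before $\mathbf G_s$ is drawn. At its last element, (E2) fails and $A_{s+1}\le2\Lambda$. Hence
$$\eta\sum_{s\in I_\Lambda}V_s\le4\Lambda+\Lambda/128\le5\Lambda.\tag{10}$$
Let $\mathbf n_s=\mathbf b_s/\|\mathbf b_s\|$, or zero if $\mathbf b_s=\mathbf 0$. With all sums over $I_\Lambda$, define
$$\begin{aligned}M_1&=\eta\sum\langle\mathbf G_s-\mathbb E_s\mathbf G_s,\mathbf q_*\rangle,&M_2&=2\eta\sum\langle\mathbf b_s,\mathbf G_s\rangle,\\ M_3&=\eta^2\sum\big(\|\Pi_s\mathbf G_s\|^2-\mathbb E_s\|\Pi_s\mathbf G_s\|^2\big),&Y&=\eta^2\sum\langle\mathbf G_s,\mathbf n_s\rangle^2.\end{aligned}$$
The first three are stopped martingales. For $M_2$ this holds because $\mathbb E_s\mathbf G_s$ is parallel to $\mathbf q_*$. By (9), (10) and $\eta d\le\gamma$,
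$$\mathbb EM_1^2\le C\eta\Lambda(1+\Lambda),\quad\mathbb EM_2^2\le C\eta\gamma\Lambda^2,\quad\mathbb EM_3^2\le C\eta\gamma^2\Lambda(1+\Lambda),\quad\mathbb EY\le C\eta\Lambda.$$
Chebyshev's and Markov's inequalities show that
$$|M_1|\le\Lambda/16,\qquad\max\{|M_2|,|M_3|,Y\}\le\gamma\Lambda/8\tag{11}$$
outside probability $C\eta(1/\Lambda+1/\gamma)$. Summing over $\Lambda$ gives the failure probability in the proposition.

*Closing the argument.* Suppose (11) holds at every scale. Since $A_\tau<2B$, one scale has $A_\tau\le\Lambda<2A_\tau$. For this scale, $I_\Lambda=\{s:s<\tau\}$. By (8) and the failure of (E2) before $\tau$,
$$|a_\tau+w-A_\tau|\le|M_1|+\alpha\eta\sum_{s<\tau}|e_s|\le\frac{A_\tau}8+\frac{A_\tau}{16}+\frac{A_\tau}{16}=\frac{A_\tau}4.$$
The component of $\mathbf G_s$ orthogonal to $\mathbf q_*$ is $\Pi_s\mathbf G_s+\langle\mathbf G_s,\mathbf n_s\rangle\mathbf n_s$. Expanding the square gives
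$$\|\mathbf b_\tau\|^2=M_2+M_3+Y+\eta^2\sum_{s<\tau}\mathbb E_s\|\Pi_s\mathbf G_s\|^2\le\tfrac38\gamma\Lambda+20\eta d\Lambda\le\gamma A_\tau.$$
So step $\tau$ is regular. $\square$

**Proof of Theorem 4.1.** Take $\gamma=1/100$, $c_0=\gamma/160$ and $B=2\varepsilon^{-2}$. We may assume $\eta\le w/4$, since otherwise the probability bound is vacuous for large $C$. As $p_t=0$, (E2) does not occur at a regular step. With the stated probability, Proposition 5.3 shows that all steps through $\tau$ are regular and $A_\tau\ge B$.

Fix $\varepsilon'$ and let $t$ be the first step with $A_t\ge2\varepsilon'^{-2}$. Then $A_t\le4\varepsilon'^{-2}$ and $R_t\ge\varepsilon'^{-2}$. Hence
$$t(\varepsilon')\le t\le32\,\Theta(\varepsilon'^{-2}/2)/\eta\le32N(\varepsilon')/\eta.$$
At step $t(\varepsilon')$, Lemma 5.2(a) gives $1-\cos\theta=(R-a)/R\le12\gamma\varepsilon'^2\le1-\cos\varepsilon'$. $\square$

## C Joint training of the heads

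**Proof of Theorem 4.2.** Take $B=4\varepsilon^{-2}$ and $\gamma=c_2\delta/L^2$. We choose a small constant $c_3$ below, then $c_2$, and then the constant in the bound on $\eta$. Proposition 5.3 applies. At every regular step $t\le\tau$ we have $v_t\ge1/8$ and $1+R_t\le C\varepsilon^{-2}$.

*Step 1: two deterministic bounds.* We claim that at these steps
$$p_t\le9c_1+CLA_tD_t(r_t),\qquad S(r_t)-S(\rho_t)\le\frac{C\gamma v_t}{1+A_t}.\tag{12}$$
We have $lr^{l-1}\le6(1+R)\exp\{-l/(2(1+R))\}$. So for $K=C(1+R)L$ with $C$ large,
$$\sup_{l>K}lr^{l-1}\le c_1/4.$$

Assumption 3.1 gives $D'(0)\le c_1$. If $r\le c_1$, then $p\le c_1+8r\le9c_1$. If $r>c_1$, splitting the series at degree $K$ gives $p\le KD(r)/c_1+c_1$. In that case (6) forces $A\ge c$, so $K\le CLA$. This proves the first bound.

For the second, $S(r)-S(\rho)\le(r-\rho)S'(r)$ and $r-\rho\le12\gamma/(1+R)$. It remains to show that $S'(r)\le Cv$. If $R\le1$, then $S'(r)\le2\le16v$. If $R>1$, then $a\ge(1+R)/4$, so $r/\rho\le1+48\gamma/(1+R)$. Splitting at $K$ gives $S'(r)\le e^{C\gamma L}v+c_1\le Cv$.

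*Step 2: regret.* Put $\Psi_t=\sum_j\log(1/\pi_{j,t}(f_j))$. Then $\Psi_t\ge0$ and $\Psi_0=H$. Condition on the past and on the current task $j$, and take all stabilities within that task. We have
$$\Psi_{t+1}-\Psi_t=\log\sum_h\pi_{j,t}(h)e^{Z_h/16},\qquad Z_h=yP_{\mathbf q}^{h-f}-\tfrac\alpha2\big(S_h(r)-S_f(r)\big).$$
Write $\Delta_h=S_{h-f}(r)\in[0,4]$ and $\zeta=S_f(r)-S_f(\rho)\ge0$. By (5),
$$\mathbb EZ_h=\alpha\big(S_{f,h-f}(\rho)-S_{f,h-f}(r)\big)-\tfrac\alpha2\Delta_h.$$
Since $0\le r^l-\rho^l\le2r^l$, the difference in parentheses is at most
$$\sum_l(r^l-\rho^l)\Big(\tfrac18\|(h-f)_l\|^2+2\|f_l\|^2\Big)\le\tfrac14\Delta_h+2\zeta.$$
Thus $\mathbb EZ_h\le-\Delta_h/8+2\zeta$. Also $|Z_h-\mathbb EZ_h|\le4$ and $\operatorname{Var}Z_h\le S_{h-f}(r^2)\le\Delta_h$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{Z_h/16}\le e^{\zeta/8-\Delta_h/256}\le e^{\zeta/8}(1-\Delta_h/512).$$
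Apply Jensen's inequality to the logarithm and average over tasks. This gives
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\tfrac18\big(S(r_t)-S(\rho_t)\big)-\tfrac1{512}D_t(r_t).$$
Because $A_{t+1}\le2A_t$, we have $\eta\sum_{t<\tau}v_t/(1+A_t)\le C\log(1+2B)\le CL$. Optional stopping and (12) therefore give
$$\mathbb EU\le C(H+\gamma L/\eta),\qquad\text{where }U=\sum_{t<\tau}D_t(r_t).$$

*Step 3: excluding (E1) and (E2).* Markov's inequality gives
$$\Pr\{U>c_3/(\eta L)\}\le C(\eta LH+\gamma L^2)/c_3\le\delta/2.$$
By Proposition 5.3, step $\tau$ is irregular with probability at most $C\eta L^3/\delta\le\delta/2$. Work outside these two events.

We have $\eta(\tau+1)\le8\eta\sum_{s\le\tau}v_s\le32A_\tau$. So (12) gives
$$\eta\sum_{s\le\tau}p_s\le288c_1A_\tau+CL\eta A_\tau(U+4)\le A_\tau/128,$$
provided $c_3$ and $\eta L$ are small enough. Hence the run stops through (E3).

*Step 4: test error.* Let $I=\{t<\tau:A_t\ge\varepsilon^{-2}\}$. Every $t\in I$ satisfies $t\le32\Theta(B/8)/\eta\le32N(\varepsilon)/\eta$. By Lemma 5.2(a), it also satisfies $1-\cos\theta_t\le24\gamma\varepsilon^2$, hence $\theta_t\le\varepsilon$, and $c\varepsilon^2\le1-\rho_t\le C\varepsilon^2$.

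Over $I$, the total $A_t$ grows from at most $2\varepsilon^{-2}$ to at least $4\varepsilon^{-2}$. Thus $\sum_{t\in I}m(\rho_t)\ge c/\eta$. Since $U\le1/\eta$, some $t\in I$ has $D_t(r_t)\le Cm(\rho_t)$.

At this step $r^2\le\rho$ by (7). Using (5) and (2), the classification error is at most
$$\mathbb E\big(P^f_{\mathbf q_*}-P^{g}_{\mathbf q}\big)^2\le2\big(1-2S(\rho)+S(r^2)\big)+2D(r^2)\le C(1-S(\rho))\le C\,\mathrm{err}(\varepsilon).\qquad\square$$

## D Lower bounds

Fix a unit vector $\mathbf e$, and let $\mathbf v$ be uniform on the unit sphere of $\mathbf e^\perp$. We use the standard cap bound
$$\Pr\{|\langle\mathbf v,\mathbf x\rangle|\ge u\}\le2e^{-(d-1)u^2/2}\qquad(\|\mathbf x\|=1).\tag{13}$$
For $s\in(0,1]$, put $\mathbf q_{\mathbf v}=\sqrt{1-s}\,\mathbf e+\sqrt s\,\mathbf v$.

**Proof of Theorem 4.3.** We localize the average-correlation method of Feldman et al. (2017). Take $s=2(1-\rho)\in[2\varepsilon^2,1]$ and $\mathbf q_*=\mathbf q_{\mathbf v}$.

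*Correlations.* Fix a mixture with $m(\rho)\le\mu$, and put $\bar f=P^f_{\sqrt{1-s}\,\mathbf e}$. Define a reference law with the same inputs and with $\mathbb E[y\mid\omega,\mathbf X]=\alpha\bar f$. This law does not depend on $\mathbf v$. For $F_{\mathbf v}=P^f_{\mathbf q_{\mathbf v}}-\bar f$, identity (5) gives
$$\langle F_{\mathbf v},F_{\mathbf v'}\rangle=\Gamma(\langle\mathbf v,\mathbf v'\rangle),\qquad\Gamma(x)=S(1-s+sx)-S(1-s)=\sum_{l\ge1}\Gamma_lx^l.$$
The coefficients $\Gamma_l$ are nonnegative and sum to at most one. By convexity, $\Gamma(1/2)=S(\rho)-S(2\rho-1)\le m(\rho)\le\mu$. Hence $\Gamma_1\le2\mu$, and for $|x|\le1$,
$$\Gamma(x)\le\Gamma_1x+4\mu x^2+\mathbf 1\{|x|>1/2\}.\tag{14}$$

Let $\mathcal B$ be a set of directions with measure at least $1/(8Q)$. Integrating (13) gives $\mathbb E[\langle\mathbf v,\mathbf x\rangle^2\mid\mathcal B]\le C\log Q/d$ for every unit $\mathbf x$. In particular, $\|\mathbb E[\mathbf v\mid\mathcal B]\|^2\le C\log Q/d$. Averaging (14) over two independent draws from $\mathcal B$ gives
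$$\big\|\mathbb E[F_{\mathbf v}\mid\mathcal B]\big\|^2\le\frac{C\mu\log Q}d+16Qe^{-(d-1)/8}.\tag{15}$$
Suppose $n$ is below the bound in the theorem. For small enough $c$, the right side of (15) is then less than $\nu/n$.

*One query.* For a query $\varphi$, put $\varphi_1=(\varphi(\omega,\mathbf X,1)-\varphi(\omega,\mathbf X,-1))/2$. Its true mean $p_{\mathbf v}$ and its reference mean differ by $\alpha\langle\varphi_1,F_{\mathbf v}\rangle$. Label noise gives
$$p_{\mathbf v}(1-p_{\mathbf v})\ge\operatorname{Var}\varphi\ge4\nu(1-\nu)\|\varphi_1\|^2\ge\nu\|\varphi_1\|^2.$$
So the reference mean is a valid answer unless $|\langle\varphi_1,F_{\mathbf v}\rangle|>\|\varphi_1\|\sqrt{\nu/n}$. For each sign of this inner product, the exceptional directions have measure less than $1/(8Q)$. Otherwise, averaging over them and applying Cauchy–Schwarz would contradict (15).

*The whole run.* Fix the learner's coins and answer every query with its reference mean. The queries, mixtures and output are then independent of $\mathbf v$. All answers are valid outside a set of directions of measure at most $1/4$.

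Normalize the output, and let $\mathbf x$ be its projection onto $\mathbf e^\perp$. Success requires $\|\mathbf x-\sqrt s\,\mathbf v\|\le\varepsilon\le\sqrt{s/2}$. This forces $\mathbf x\ne\mathbf 0$ and $\langle\mathbf v,\mathbf x/\|\mathbf x\|\rangle\ge1/\sqrt2$, which has probability at most $1/4$ by (13). Against the oracle that returns the reference mean whenever it is valid, the average success probability is therefore at most $1/2$. This is a contradiction. $\square$

**Proof of Proposition 4.4.** By (13), there are $e^{cd}$ directions $\mathbf v$ with pairwise inner products at most $1/2$. Take $s=16\varepsilon^2$. The vectors $\mathbf q_{\mathbf v}$ are then $4\varepsilon$-separated, and their inner products are at least $1-32\varepsilon^2\ge1/2$.

By (2), any two of them give different clean labels with probability at most $C\,\mathrm{err}(\varepsilon)$. The relative entropy between their example laws is thus at most $C\,\mathrm{err}(\varepsilon)\log(1/\nu)$. Reaching angle $\varepsilon$ identifies $\mathbf v$, so Fano's inequality proves the first claim.

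For the second claim, draw $\mathbf q_*$ uniformly from the sphere and fix all other randomness. With $n$ binary labels, the learner has at most $2^n$ possible outputs. Each is correct on a cap of measure at most $\varepsilon^{d-1}$. Hence $2^n\varepsilon^{d-1}\ge2/3$. $\square$

## E XOR mixtures

**Proof of Theorem 4.5.** Write $\rho=\cos\theta$ and $x=2\theta/\pi\in(0,1]$. Put $M_k(x)=kx(1-x)^{k-1}$. For $\mathrm{XOR}_k$, differentiation gives
$$m(\rho)=\tfrac2\pi\tan(\theta/2)\,k(1-x)^{k-1}\in\big[\tfrac12M_k(x),\,M_k(x)\big].$$
The value $\rho=1/2$ corresponds to $x=2/3$. The value $\rho=1-\varepsilon^2$ corresponds to some $x\in[\varepsilon/2,2\varepsilon]$. Also $|d\rho|/(1-\rho)\le2\,dx/x$, and $M_k(x)\ge kx/e$ when $kx\le1$. Therefore
$$N(\varepsilon)\le C\int_{\varepsilon/2}^1\frac{dx}{x^2\sum_{k\le1/x}\lambda_kk}.\tag{16}$$

*(a)* The intervals $[b^{-i-1}/2,\,b^{-i}]$, for $0\le i<J$, cover $[\varepsilon/2,1]$. On the $i$th interval the sum in (16) is at least $b^i/J$, so that interval contributes at most $CJb$. Hence $N(\varepsilon)\le CJ^2\varepsilon^{-1/J}$. Since $W_1=2/(\pi J)$, Theorem 4.1 fails with probability at most $C\log(1/\varepsilon)/d\le0.1$.

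*(b)* Let $\mu=\min_{2\varepsilon\le x\le2/3}\max_kM_k(x)$, where $k$ ranges over the $J$ lengths. At the minimizer, every mixture of these lengths has $m(\rho)\le\mu$. We claim that $\mu\le C\varepsilon^{1/J}\log(1/\varepsilon)$. We may assume $\mu\ge\varepsilon$.

For $x\le2/3$ we have $M_k(x)\le\min\{kx,\,3kxe^{-kx}\}$. So $M_k(x)\ge\mu$ forces $\mu\le kx\le C\log(1/\varepsilon)$. Thus $[2\varepsilon,2/3]$ is covered by $J$ intervals, each with endpoint ratio $C\log(1/\varepsilon)/\mu$. It follows that
$$\big(C\log(1/\varepsilon)/\mu\big)^J\ge1/(3\varepsilon),$$
which proves the claim. Theorem 4.3 now gives the first bound, since $d\ge C\log(1/\varepsilon)$ implies $e^{cd}\ge d/\varepsilon$. For a single length $k$, apply the same theorem at $\rho=1/2$, with $\mu=2k3^{-k}$ and $\log Q\le d$.

*(c)* Here $W_1\ge c_\beta$ and $\sum_{k\le1/x}\lambda_kk\ge c_\beta x^{\beta-1}$. So (16) gives $N(\varepsilon)\le C_\beta\varepsilon^{-\beta}$, and Theorem 4.1 gives the upper bound. Conversely,
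$$\mathrm{err}(\varepsilon)\le\sum_k\lambda_k\min\{1,k\varepsilon\}\le C_\beta\varepsilon^\beta,$$
so Proposition 4.4 gives the lower bound. $\square$
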